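# The Dual Solution Sets of Monotone Equilibrium Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Martínez-Legaz–Sosa dual of an equilibrium problem given by a continuous monotone bifunction on $\mathbb R^n$. For every closed convex constraint set, we determine which non-empty sets occur as the set of dual solutions with value zero. They are the families of linear functions that can be minimized simultaneously to any accuracy and are either compact and convex, or of class $F_{\sigma\delta}$ and orthogonal to a non-zero recession direction. For solvable problems with a bounded dual solution set and a constraint set of dimension at least two, we also determine which subsets can consist of the dual solutions that lead back to primal solutions. Finally, we show that the dual of a smooth strongly monotone problem on a cube can have arbitrarily many non-global local maxima.

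**Key words:** duality, equilibrium problems, Fenchel conjugation, monotone bifunctions, recession cone

## 1. Introduction

This paper deals with the equilibrium problem

$$\text{(EP): find } x\in K \text{ with } f(x,y)\geqslant 0 \text{ for every } y\in K. \tag{1}$$

Throughout,

1. $K$ is a non-empty closed convex subset of $\mathbb R^n$,
2. $f$ is a *bifunction*, which here means a continuous function $f:\mathbb R^n\times\mathbb R^n\to\mathbb R$ such that $f(x,x)=0$ and $f_x:=f(x,\cdot)$ is convex for every $x\in\mathbb R^n$.

The bifunction is *monotone* if $f(x,y)+f(y,x)\leqslant0$ for all $x,y\in\mathbb R^n$. Convex minimization, convex–concave saddle point problems and monotone variational inequalities are the standard examples [6].

Martínez-Legaz and Sosa [10] attached to (EP) the dual problem

$$\text{(D): maximize } g(p):=i_K(p)-\inf_{x\in K}f_x^*(p)\quad\text{over } p\in K^*. \tag{2}$$

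Here $f_x^*$ is the Fenchel conjugate of $f_x$, $i_K(p):=\inf_{x\in K}\langle p,x\rangle$ and $K^*:=\{p:i_K(p)>-\infty\}$. They proved that $g\leqslant 0$, and that $x\in K$ solves (EP) if and only if

$$f_x^*(p)=i_K(p) \tag{3}$$

for some $p\in K^*$ [10, Lemma 3.1 and Theorem 3.1]. They proposed to solve (EP) by first computing

$$S(f):=\{p\in K^*:g(p)=0\}$$

and then solving (3) for each $p\in S(f)$. We call $S(f)$ the *dual solution set*; when non-empty, it is the set of optimal solutions of (D). We call $p\in K^*$ a *multiplier* if (3) holds for some $x\in K$. The multipliers form a subset $M(f)$ of $S(f)$.

For convex minimization, (D) is the Fenchel dual up to a constant. In that case $g$ is concave, $S(f)$ is closed and convex, and $S(f)=M(f)$ whenever the minimum is attained. We ask how far these properties extend to monotone bifunctions.

Our main result, Theorem 3.2, lists all non-empty dual solution sets for every $K$. If $S(f)$ is orthogonal to no non-zero recession direction of $K$, it is compact and convex and consists of multipliers. Otherwise it can be any $F_{\sigma\delta}$ set whose elements can be minimized on $K$ simultaneously to any accuracy. Theorem 3.3 lists all pairs $(M(f),S(f))$ for solvable problems, provided that $S(f)$ is bounded and $\dim K\geqslant2$. We also characterize the sets $K$ on which $S(f)$ is always convex, and those on which solvability always gives $S(f)=M(f)$. Section 4 treats two more regular classes of problems. Arbitrary $F_{\sigma\delta}$ subsets of a piece of sphere occur for unsolvable gradient complementarity problems, and smooth strong monotonicity does not exclude non-global local maxima of $g$.

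Related Fenchel-type duals and gap functions were developed in Refs. [1, 3, 4]. For sums of maximal monotone operators, the primal–dual solution pairs are known to form a closed convex set [7]; the convexity of $M(f)$ below is a version of this fact. In the theory of gap functions, conditions other than monotonicity are used to exclude non-global stationary points [5, 11], so some failure of concavity in (D) is to be expected. We know of no earlier description of the sets $S(f)$.

## 2. Preliminaries

We write $K^\infty$ for the recession cone of $K$, $\sigma_C$ for the support function of a set $C$, and $a_+:=\max\{a,0\}$. An $F_\sigma$ set is a countable union of closed sets, or equivalently, in $\mathbb R^n$, of compact sets. An $F_{\sigma\delta}$ set is a countable intersection of $F_\sigma$ sets. By [10, Lemma 2.1],

$$\langle p,d\rangle\geqslant0\quad\text{for all }p\in K^*,\ d\in K^\infty. \tag{4}$$

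For $x\in K$ and $p\in\mathbb R^n$, put

$$\Delta(x,p):=f_x^*(p)-i_K(p)\in[0,+\infty].$$

Both $f_x^*(p)$ and $-i_K(p)$ are suprema of continuous functions of $(x,p)$, so $\Delta$ is lower semicontinuous. We have $g(p)=-\inf_{x\in K}\Delta(x,p)$, and $\Delta(x,p)=0$ implies $p\in\partial f_x(x)$.

For a non-empty set $S\subset\mathbb R^n$, define

$$\rho_S(x):=\sup_{p\in S}\{\langle p,x\rangle-i_K(p)\}.$$

This function is non-negative on $K$. The condition $\inf_K\rho_S=0$ says that the elements of $S$ can be minimized on $K$ simultaneously to any accuracy. It implies $S\subset K^*$.

Replacing $K$ by $K-z$ and $f$ by $f(\cdot+z,\cdot+z)$ changes neither $g$ nor $M(f)$. We may therefore move the origin.

LEMMA 2.1. *For every bifunction $f$, the sets $\{p\in K^*:g(p)>-c\}$, $c\in\mathbb R$, and $M(f)$ are $F_\sigma$. Hence $S(f)$ is $F_{\sigma\delta}$.*

*Proof.* These sets are the projections of the $\sigma$-compact sets $\{\Delta<c\}$ and $\{\Delta=0\}$. Moreover, $S(f)=\bigcap_{j\geqslant1}\{g>-1/j\}$. □

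LEMMA 2.2. *Let $f$ be monotone and let $S:=S(f)$ be non-empty.*

1. *$M(f)$ is convex.*
2. *$\rho_S(x)\leqslant\Delta(x,p)$ for all $x\in K$ and $p\in\mathbb R^n$. In particular, $\inf_K\rho_S=0$, and $\rho_S$ vanishes at every solution of (EP).*
3. *If $K^\infty\cap S^\perp=\{0\}$, then $S=M(f)$ and this set is compact.*

*Proof.* 1. For $x\in K$, we claim that $\Delta(x,p)=0$ if and only if

$$f(y,x)+\langle p,y\rangle\leqslant i_K(p)\quad\text{for all }y\in\mathbb R^n. \tag{5}$$

Since $i_K$ is concave, (5) defines a convex set of pairs $(x,p)$, so the claim suffices.

Necessity follows from $f(y,x)\leqslant-f(x,y)$. For sufficiency we use Minty's argument. Taking $y=x$ gives $\langle p,x\rangle=i_K(p)$. Thus $\tilde f(a,b):=f(a,b)-\langle p,b-a\rangle$ satisfies $\tilde f(y,x)\leqslant0$ for all $y$. For $y_\lambda:=x+\lambda(y-x)$, $0<\lambda<1$, convexity gives

$$0=\tilde f(y_\lambda,y_\lambda)\leqslant\lambda\tilde f(y_\lambda,y).$$

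Dividing by $\lambda$ and letting $\lambda\to0$, we obtain $\tilde f(x,y)\geqslant0$ for all $y$. This means $\Delta(x,p)=0$.

2. We may assume $p\in K^*$. For $y\in K$ and $q\in S$,

$$f_x^*(p)+f_y^*(q)\geqslant\langle p,y\rangle+\langle q,x\rangle-f(x,y)-f(y,x)\geqslant i_K(p)+\langle q,x\rangle .$$

Hence $\langle q,x\rangle-i_K(q)\leqslant\Delta(x,p)+\Delta(y,q)$. Take the infimum over $y$ and then the supremum over $q$.

3. The set $K_1:=\{x\in K:\rho_S(x)\leqslant1\}$ is non-empty, closed and convex. By (4), its recession directions lie in $K^\infty\cap S^\perp$, so it is compact. It contains every $x\in K$ with $\Delta(x,p)\leqslant1$. By lower semicontinuity, $\inf_x\Delta(x,p)$ is therefore attained for each $p\in S$, and $S=M(f)$.

If $\Delta(x,p)=0$, then $x\in K_1$ and $\|p\|\leqslant\max_{\|e\|=1}f(x,x+e)$. Thus $\{\Delta=0\}$ is compact, and so is its projection $M(f)$. □

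LEMMA 2.3. *Assume that $\inf_K\rho_S=0$, and let $C$ be the closed convex hull of $S$. There is $z\in\mathbb R^n$ such that $i_K(p)=\langle p,z\rangle$ for all $p\in C$. Consequently, $\rho_S=\rho_C=\sigma_C(\cdot-z)$.*

*Proof.* Take $z_k\in K$ with $\rho_S(z_k)\to0$. Then $\langle p,z_k\rangle\to i_K(p)$ for all $p\in S$, so the orthogonal projections of $z_k$ onto the span of $S$ converge to some $z$. We get $i_K=\langle\cdot,z\rangle$ on $S$, and hence $\rho_S=\sigma_C(\cdot-z)$. For $p\in C$ it follows that $\langle p,x-z\rangle\geqslant0$ on $K$, while $\langle p,z_k-z\rangle\leqslant\rho_S(z_k)\to0$. □

The next fact is folklore.

LEMMA 2.4. *Every non-empty bounded convex $F_\sigma$ set $M\subset\mathbb R^n$ is the effective domain of a lower semicontinuous convex function $\omega\geqslant0$ that vanishes at some point.*

*Proof.* Write $M=\bigcup_{j\geqslant0}M_j$ with each $M_j$ non-empty, compact and convex. Consider all pairs $(\sum_j\lambda_jm_j,\tau)$ with

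$$m_j\in M_j,\qquad\lambda_j\geqslant0,\qquad\sum_j\lambda_j=1,\qquad\sum_jj\lambda_j\leqslant\tau .$$

They form a convex set. A diagonal argument shows that it is closed, because $M$ is bounded and $\sum_{j>N}\lambda_j\leqslant\tau/N$. Let $\omega$ be the function with this epigraph. Then $0\leqslant\omega\leqslant j$ on $M_j$. A convex subset of $\mathbb R^n$ contains the countable convex combinations of its bounded sequences [15], so the domain of $\omega$ is exactly $M$. □

## 3. The Dual Solution Set

In this section we show that Lemmas 2.1 and 2.2 contain all the restrictions on $S(f)$. The starting point is that any bifunction lying below a monotone one is itself monotone. We first build a monotone bifunction with many dual solutions, and then lower it so as to keep only the prescribed ones.

Given a unit vector $d\in K^\infty$, we use orthonormal coordinates in which $d=(1,0)\in\mathbb R\times\mathbb R^{n-1}$. We write $x=(t,u)$ and $y=(s,v)$, and identify $d^\perp$ with $\mathbb R^{n-1}$. For $\delta\in\{0,1\}$ and $p\in d^\perp$, let

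$$\eta(t,p):=\Big(\sqrt{t^2+\|p\|^2+\delta}-t\Big)^2 .$$

As $t\to+\infty$, $\eta(t,p)$ tends to $0$ uniformly for bounded $p$.

LEMMA 3.1. *Let $C\subset d^\perp$ be non-empty, closed and convex. There is a monotone bifunction $b$ of class $C^1$ which, together with $A(x):=\nabla b_x(x)$, has the following properties:*

1. *$b(x,y+\tau d)\leqslant b(x,y)$ for all $\tau\geqslant0$.*
2. *$b_x^*(p)\leqslant\eta(t,p)+\sigma_C(u)$ for all $p\in C$.*
3. *If $\delta=1$, then $\langle A(x),d\rangle<0$ for all $x$.*
4. *If $\delta=0$ and $C$ is a ball of $d^\perp$ with centre $0$ and positive radius, then $\langle A(x),d\rangle<0$ for $u\neq0$, and $A(t,0)=8\min\{t,0\}\,d$.*

*Proof.* Put $N:=(t^2+\|p\|^2+\delta)^{1/2}$. The function $\eta=(N-t)^2$ is convex, of class $C^1$, and strictly convex in $p$. It satisfies $\eta\geqslant(\|p\|-t)_+^2$, and $\partial_t\eta=-2\eta/N$ where $N>0$. Therefore

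$$L(t,u):=\max_{p\in C}\{\langle p,u\rangle-\eta(t,p)\}$$

has a unique maximizer $\pi(x)$, which is continuous in $x$. By Danskin's theorem, $L$ is $C^1$. It is convex in $u$, and concave and non-decreasing in $t$.

As usual for saddle functions [6, 13], put

$$b(x,y):=L(t,v)-L(s,u).$$

This is a bifunction with $b(x,y)=-b(y,x)$, and it has property 1. Property 2 follows from $L(t,v)\geqslant\langle p,v\rangle-\eta(t,p)$ and $L(s,u)\leqslant\sigma_C(u)$.

Finally, $A(x)=(\partial_t\eta(t,\pi(x)),\pi(x))$. If $\delta=1$, then $\eta>0$ everywhere, which gives 3. In the situation of 4, $\nabla_p\eta(t,0)=0$, so $\pi(x)=0$ exactly when $u=0$. It remains to note that $\eta(t,p)>0$ for $p\neq0$ and that $\eta(t,0)=4\min\{t,0\}^2$. □

LEMMA 3.2. *Let $f_1\leqslant f_0$ be bifunctions, let $Z\subset\mathbb R^n$ be closed, and let $E\subset(K^*\cap d^\perp)\times\mathbb R$ be an $F_\sigma$ set. Assume that:*

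1. *$f_0$ is monotone and $f_0(x,y+\tau d)\leqslant f_0(x,y)$ for all $\tau\geqslant0$.*
2. *For each $x\notin Z$, the function $f_1(x,\cdot)$ is Lipschitz, and there is $\kappa>0$ with $f_1(x,\tau d)\leqslant f_1(x,0)-\kappa\tau$ for all $\tau\geqslant0$.*
3. *For each compact $Q\subset E$ there is $z\in K$ such that, for all large $\tau$, the point $x=z+\tau d$ lies outside $Z$ and $Q$ lies in the epigraph of $f_0(x,\cdot)^*$.*

*Then there is a monotone bifunction $f$ such that $f_x=f_1(x,\cdot)$ for $x\in Z$ and*

$$\{(p,f_x^*(p)):x\in K\setminus Z,\ p\in K^*,\ f_x^*(p)<+\infty\}=E. \tag{6}$$

*Proof.* For $x\notin Z$, let $D_x$ be the closure of the domain of $f_1(x,\cdot)^*$. By assumption 2, this is a compact convex subset of

$$H:=\{p:\langle p,d\rangle<0\},$$

and $f_1(x,y)\leqslant f_1(x,0)+\sigma_{D_x}(y)$. By (4), $H$ does not meet $K^*$. So $f=f_1$ will do if $E$ is empty.

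Otherwise, write $E=\bigcup_{j\geqslant1}Q_j$ with each $Q_j$ non-empty and compact. Choose a Cantor set $\Gamma_j$ far enough along the half-line that assumption 3 gives for $Q_j$. We can arrange that the $\Gamma_j$ are pairwise disjoint and that $\|x\|\geqslant j$ on $\Gamma_j$. Then $\Gamma:=\bigcup_j\Gamma_j$ is closed and contained in $K\setminus Z$. Every non-empty compact metric space is a continuous image of the Cantor set [9, Theorem 4.18]. With Tietze's theorem, this gives a continuous map $a:\mathbb R^n\to\mathbb R^n\times\mathbb R$ such that $a(\Gamma_j)=Q_j$ for all $j$.

Let $(P(x),r(x))$ be the metric projection of $a(x)$ onto the epigraph of $f_0(x,\cdot)^*$. It equals $a(x)$ on $\Gamma$, and it depends continuously on $x$. Indeed, if $x_k\to x$, the finite convex functions $f_0(x_k,\cdot)$ converge pointwise, so the epigraphs of their conjugates converge [14, Theorems 7.17 and 11.34]. The projections onto these epigraphs are non-expansive and converge pointwise [14, Proposition 4.9].

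By construction, $\langle P(x),y\rangle-r(x)\leqslant f_0(x,y)$ for all $x$ and $y$. Assumption 1 then gives $\langle P(x),d\rangle\leqslant0$.

Take a continuous function $\theta:\mathbb R^n\to[0,1]$ that vanishes on $Z$ and equals $1$ exactly on $\Gamma$. Define

$$f(x,y):=\max\big\{f_1(x,y),\ (1-\theta(x))f_1(x,y)+\theta(x)\big(\langle P(x),y\rangle-r(x)\big)\big\}.$$

This function is continuous and convex in $y$, and $f_1\leqslant f\leqslant f_0$. Hence it is a monotone bifunction. It agrees with $f_1$ for $x\in Z$.

Let $x\in K\setminus Z$ and put

$$D_x':=\operatorname{conv}\big(D_x\cup((1-\theta(x))D_x+\theta(x)P(x))\big).$$

Since $f_x-\sigma_{D'_x}$ is bounded above, the domain of $f_x^*$ lies in $D_x'$. If $x\notin\Gamma$, then $D'_x\subset H$, so $x$ contributes nothing to (6). If $x\in\Gamma$, then $D_x'\cap K^*=\{P(x)\}$, and

$$f_x^*(P(x))=\sup_y\min\{\langle P(x),y\rangle-f_1(x,y),\ r(x)\}=r(x),$$

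as one sees by taking $y=\tau d$ with $\tau$ large. Thus the left side of (6) is $a(\Gamma)=E$. □

We can now prescribe the whole dual objective function.

THEOREM 3.1. *Let $d\in K^\infty$ be a unit vector, and let $C\subset d^\perp$ be a non-empty closed convex set with $\inf_K\rho_C=0$. Let $\psi:C\to[0,+\infty]$ be a function whose strict sublevel sets are $F_\sigma$. Then there is a monotone bifunction $f$, with $M(f)=\emptyset$, for which $g=-\psi$ on $C$ and $g=-\infty$ on $K^*\setminus C$.*

*Proof.* By Lemma 2.3, we may move the origin so that $i_K=0$ on $C$ and $\inf_K\sigma_C=0$. Take $b$ and $A$ from Lemma 3.1 with $\delta=1$. We apply Lemma 3.2 with

$$f_0:=b,\qquad f_1(x,y):=\langle A(x),y-x\rangle,\qquad Z:=\emptyset,$$

and

$$E:=\{(p,r)\in C\times\mathbb R:\psi(p)<r\}=\bigcup_{c\in\mathbb Q}\{\psi<c\}\times[c,+\infty).$$

Assumptions 1 and 2 follow from Lemma 3.1. On a compact set $Q\subset E$, $p$ is bounded and $r\geqslant r_0$ for some $r_0>0$. Choose $z\in K$ with $\sigma_C(z)<r_0/2$. By Lemma 3.1(2), $b^*_{z+\tau d}(p)\leqslant r_0$ for all $(p,r)\in Q$ once $\tau$ is large. This is assumption 3.

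The formula for $g$ now follows from (6). Since $r>0$ on $E$, there is no multiplier. □

For instance, if $K\neq\{0\}$ is a linear subspace, we may take $C=K^\perp=K^*$. In view of Lemma 2.1, the dual objective function of an arbitrary bifunction is then also the dual objective function of a monotone one.

The next theorem is our main result.

THEOREM 3.2. *For a non-empty set $S\subset\mathbb R^n$, the following statements are equivalent:*

1. *$S=S(f)$ for some monotone bifunction $f$.*
2. *$\inf_K\rho_S=0$, and at least one of the following holds:*

   (a) *$S$ is compact and convex;*

   (b) *$S$ is $F_{\sigma\delta}$ and $K^\infty\cap S^\perp\neq\{0\}$.*

*Proof.* The implication 1 ⇒ 2 is contained in Lemmas 2.1 and 2.2. Assume 2.

In case (a), Lemma 2.3 shows that $\rho_S$ is a finite convex function whose conjugate is $i_K$ on $S$ and $+\infty$ elsewhere. For $f(x,y):=\rho_S(y)-\rho_S(x)$ we get

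$$\Delta(x,p)=\rho_S(x)\ \text{ if }p\in S,\qquad \Delta(x,p)=+\infty\ \text{ otherwise}. \tag{7}$$

Hence $S(f)=S$.

In case (b), take a unit vector $d\in K^\infty\cap S^\perp$, and let $C$ be the closed convex hull of $S$. Then $C\subset d^\perp$, and $\inf_K\rho_C=0$ by Lemma 2.3. Write

$$S=\bigcap_{j\geqslant1}E_j,\qquad C\supset E_1\supset E_2\supset\cdots,\qquad E_j\text{ of class }F_\sigma. \tag{8}$$

The function $\psi(p):=\inf\{1/j:p\in E_j\}$ vanishes exactly on $S$, and each of its non-empty strict sublevel sets is one of the $E_j$. Apply Theorem 3.1. □

The problems built in case (b) have no solution. We next show that solvability does not restore the classical picture.

THEOREM 3.3. *Assume that $\dim K\geqslant2$. Let $\emptyset\neq M\subset S\subset\mathbb R^n$, with $S$ bounded. The following statements are equivalent:*

1. *$M=M(f)$ and $S=S(f)$ for some monotone bifunction $f$.*
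2. *The functions $\langle p,\cdot\rangle$, $p\in S$, have a common minimizer on $K$, and at least one of the following holds:*

   (a) *$M=S$, and this set is compact and convex;*

   (b) *$M$ is convex and $F_\sigma$, $S$ is $F_{\sigma\delta}$, and $K^\infty\cap S^\perp\neq\{0\}$.*

*Proof.* Again, 1 ⇒ 2 follows from Lemmas 2.1 and 2.2. For the converse, case (a) is settled by (7), since $\rho_S$ now vanishes at a point of $K$.

In case (b), move the origin to the common minimizer and take a unit vector $d\in K^\infty\cap S^\perp$. The closed convex hull $C$ of $S$ lies in $d^\perp$, and $i_K=0$ on $C$. Fix $R>0$ with $\|p\|\leqslant R$ on $C$. Lemma 2.4 provides a function $\omega$ with domain $M$ and a point $m$ with $\omega(m)=0$. Put

$$L_1(t,u):=\sup_{p\in M}\{\langle p,u\rangle-(\omega(p)-t)_+\},\qquad b_1(x,y):=L_1(t,v)-L_1(s,u).$$

The function $L_1$ is Lipschitz, convex in $u$, and concave and non-decreasing in $t$. So $b_1$ is a monotone bifunction, non-increasing in $s$. Moreover,

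$$L_1(t,\cdot)^*=(\omega-t)_+,\qquad L_1(s,0)=\min\{s,0\}, \tag{9}$$

and $b_1(x,y)\geqslant\langle m,v\rangle-R\|u\|$ whenever $t\geqslant0$.

Take $b$ and $A$ from Lemma 3.1, with $\delta=0$ and the ball of radius $2R$. With $E_j$ as in (8), set

$$f_0:=b+b_1,\qquad f_1(x,y):=\langle A(x),y-x\rangle+b_1(x,y),$$

$$Z:=\mathbb Rd,\qquad E:=\bigcup_{j\geqslant1}E_j\times\{1/j\}.$$

Assumptions 1 and 2 of Lemma 3.2 hold. For $t\geqslant0$ and $p\in C$, we have

$$f_0(x,\cdot)^*(p)\leqslant b_x^*(p-m)+R\|u\|\leqslant\eta(t,p-m)+3R\|u\| .$$

Since $0\in K$ and $\dim K\geqslant2$, the set $K$ contains points with arbitrarily small $u\neq0$. As $r$ is bounded away from $0$ on each compact subset of $E$, assumption 3 holds too. Let $f$ be the resulting bifunction.

By (6), the finite values of $\Delta(\cdot,p)$ on $K\setminus Z$ are exactly the numbers $1/j$ with $p\in E_j$. They are all positive, and their infimum is $0$ exactly when $p\in S$.

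For $x=(t,0)\in K\cap Z$, we have

$$f_x(s,v)=L_1(t,v)-\min\{s,0\}+8\min\{t,0\}(s-t).$$

Suppose that $\Delta(x,p)<+\infty$. Since $f_x$ is non-increasing in $s$, (4) gives $p\in d^\perp$, and then (9) gives $p\in M$. Conversely, if $p\in M$ and $t\geqslant\omega(p)$, then $td\in K$ and $\Delta(td,p)=0$ by (9). Hence $M(f)=M$ and $S(f)=S\cup M=S$. □

For example, let $K=\mathbb R^2_+$, and let $T\subset[0,1]$ be any $F_{\sigma\delta}$ set containing $0$, such as the Cantor set or $\mathbb Q\cap[0,1]$. There is a solvable monotone problem whose dual solution set is $\{0\}\times T$ and for which (3) is solvable only when $p=0$.

Neither restriction in Theorem 3.3 can be dropped. Take $M=\{0\}$, together with either

$$K=\mathbb R_+\times\{0\},\ S=\{0\}\times\{0,1\}\qquad\text{or}\qquad K=\mathbb R^2_+,\ S=\{0\}\times\{0,1,2,\dots\}.$$

Statement 2 holds in both cases. Suppose that 1 holds, put $p=(0,1)$, and choose $x_k\in K$ with $\Delta(x_k,p)\to0$. By Lemma 2.2(2), all solutions and eventually all $x_k$ lie on the first axis. Since $p\notin M$, we have $\|x_k\|\to\infty$. The convex function $\mu(x):=\sup_{y\in K}f(y,x)$ vanishes at a solution $\bar x$ and satisfies $0\leqslant\mu\leqslant\Delta(\cdot,p)$ on $K$. It therefore vanishes on the axis beyond $\bar x$. By Minty's argument, $x_k$ solves (EP) for large $k$, so $\Delta(x_k,0)=0$. Convexity now gives $\Delta(x_k,p/2)\to0$, although $p/2\notin S$.

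We can now identify the constraint sets on which the classical properties survive.

COROLLARY 3.1. *The following statements are equivalent:*

1. *$S(f)$ is convex for every monotone bifunction $f$.*
2. *$S(f)$ is closed for every monotone bifunction $f$.*
3. *$K^*\cap d^\perp=\{0\}$ for every non-zero $d\in K^\infty$.*

*Proof.* Under 3, case (b) of Theorem 3.2 allows only $S=\{0\}$, so 1 and 2 hold. If 3 fails, take a non-zero $p\in K^*\cap d^\perp$. By Theorem 3.2, the set $\{\lambda p:\lambda\in\mathbb Q\cap[0,1]\}$ is a dual solution set, and it is neither convex nor closed. □

The sets in statement 3 are the continuous convex sets of Gale and Klee [8].

COROLLARY 3.2. *The equality $S(f)=M(f)$ holds for every solvable monotone problem on $K$ if and only if the boundary of $K$ in $\mathbb R^n$ contains no half-line.*

*Proof.* If $\emptyset\neq M(f)\neq S(f)$, then $S(f)$ contains some $p\neq0$. By Lemma 2.2, $p$ has a minimizer $\bar x$ on $K$ and is orthogonal to a non-zero $d\in K^\infty$. So $\bar x+\mathbb R_+d$ lies in the boundary.

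Conversely, suppose that the boundary contains a half-line, which we may take to be $\{td:t\geqslant-1\}$ with $\|d\|=1$. A supporting hyperplane at $0$ gives a unit vector $p\in d^\perp$ with $i_K(p)=0$. Let $f=b$ be given by Lemma 3.1, with $\delta=0$ and the unit ball. Since $A(0)=0$, the origin solves (EP). Also $\Delta(td,p)\leqslant\eta(t,p)\to0$, so $p\in S(f)$. But every multiplier is a value of $A$ lying in $K^*$, and by (4) and Lemma 3.1(4) the only such value is $0$. □

## 4. Two Special Classes of Problems

The bifunctions given by Lemma 3.2 are merely continuous, and they are not affine in $y$. We first show that $F_{\sigma\delta}$ sets also arise for complementarity problems with a continuous monotone gradient.

THEOREM 4.1. *Let $n\geqslant2$ and $K=\mathbb R^n_+$. Let $T$ be a non-empty $F_{\sigma\delta}$ subset of $\Sigma:=\{q\in\mathbb R^{n-1}_+:\|q\|=1\}$. There is a convex function $h\in C^1(\mathbb R^n)$ such that $f(x,y):=\langle\nabla h(x),y-x\rangle$ satisfies $S(f)=\{0\}\times T$ and $M(f)=\emptyset$.*

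*Proof.* Let $d=(1,0)$. Write $T=\bigcap_{j\geqslant1}E_j$, where the sets $E_j=\bigcup_{i\geqslant1}Q_{ij}$ decrease and each $Q_{ij}\subset\Sigma$ is compact. The set

$$W:=\bigcup_{i,j\geqslant1}[i+j,+\infty)\times j^{-1}Q_{ij}\subset K$$

is closed, being a locally finite union of closed sets. On $W$ we have $0<\|u\|\leqslant1$. Let $h$ be the greatest convex minorant of

$$\phi(x):=\big(\|u\|^2+\operatorname{dist}(x,W)^4\big)^{1/2}.$$

Then $\|u\|\leqslant h(x)\leqslant\phi(x)$. Since $W+\mathbb R_+d\subset W$, both $\phi$ and $h$ are non-increasing in $t$.

To prove that $h$ is differentiable, we adapt a standard argument on convex envelopes (see Ref. [2]). We claim that every $x$ is a convex combination, with positive weights, such that

$$x=\sum_i\lambda_iy_i,\qquad h(x)=\sum_i\lambda_i\phi(y_i). \tag{10}$$

By [12, Corollary 17.1.5], there are convex combinations $x=\sum_{i=0}^n\lambda_i^ky_i^k$ with $\sum_i\lambda_i^k\phi(y_i^k)\to h(x)$. We may assume $\lambda_i^k\to\lambda_i$. Using a nearest point of $W$, write $y_i^k=s_i^kd+r_i^k$ with $s_i^k\geqslant0$ and $\|r_i^k\|\leqslant1+\phi(y_i^k)^{1/2}$.

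The numbers $\lambda_i^k\phi(y_i^k)$ are bounded. Hence $\lambda_i^kr_i^k$ is bounded, and it tends to $0$ if $\lambda_i=0$. It follows that the non-negative numbers $\lambda_i^ks_i^k$ are bounded too. Along a subsequence, $y_i^k\to y_i$ whenever $\lambda_i>0$, and

$$x=\sum_{\lambda_i>0}\lambda_iy_i+sd,\qquad s\geqslant0,\qquad\sum_{\lambda_i>0}\lambda_i\phi(y_i)\leqslant h(x).$$

Replacing each $y_i$ by $y_i+sd$ proves the claim.

Let $p\in\partial h(x)$. By (10), the affine minorant $h(x)+\langle p,\cdot-x\rangle$ of $\phi$ touches $\phi$ at each $y_i$. Fix $i$, and let $w\in W$ be nearest to $y_i$. The smooth function $y\mapsto(\|v\|^2+\|y-w\|^4)^{1/2}$ majorizes $\phi$ and also touches it at $y_i$, so $p$ is its gradient at $y_i$. Thus $\partial h(x)$ is a singleton, and $h$ is $C^1$.

For our bifunction, $K^*=\mathbb R^n_+$ and

$$g(p)=-\inf\{\langle p,x\rangle:x\in K,\ \nabla h(x)=p\}.$$

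Let $q\in T$. For each $j$, the set $W$ contains a point $x=(t,q/j)$. The minorant $y\mapsto\langle q,v\rangle$ touches $h$ there, so $\nabla h(x)=(0,q)$ and $g(0,q)\geqslant-1/j$. Hence $(0,q)\in S(f)$.

Conversely, let $p\in S(f)$, and take $x_k\in K$ with $\nabla h(x_k)=p$ and $\langle p,x_k\rangle\to0$. Since $p\geqslant0$ and $h$ is non-increasing in $t$, we have $p=(0,q)$. The number $c:=h(x_k)-\langle p,x_k\rangle=-h^*(p)$ does not depend on $k$, and so $c\geqslant0$. The set $W$ contains half-lines parallel to $d$ and arbitrarily close to the axis $\mathbb Rd$. Letting $t\to+\infty$ in $\langle q,u\rangle+c\leqslant\phi(t,u)$ therefore gives

$$\langle q,u\rangle+c\leqslant(\|u\|^2+\|u\|^4)^{1/2}\quad\text{for all }u .$$

Hence $c=0$ and $\|q\|\leqslant1$.

Now apply (10) to $x_k$. The points $y_i=(s_i,v_i)$ satisfy $\phi(y_i)=\langle q,v_i\rangle\leqslant\|v_i\|$. This forces $y_i\in W$ and $v_i=q/j_i$ for some $j_i$ with $q\in E_{j_i}$. Thus

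$$\langle p,x_k\rangle=\sum_i\lambda_i/j_i>0.$$

Since the left side tends to $0$, $q$ belongs to $E_j$ for arbitrarily large $j$, so $q\in T$. The strict inequality also shows that the infimum defining $g(p)$ is not attained, so $M(f)=\emptyset$. □

We end with a class in which $K$ is compact, so that $S(f)=M(f)$ by Lemma 2.2. Even under strong monotonicity, $g$ can have any smooth shape on a region away from its maximizer.

THEOREM 4.2. *For every $\psi\in C^\infty(\mathbb R^n)$ there are a cube $K$, a constant $c$ and a $C^\infty$ bifunction $f$ such that*

$$f(x,y)+f(y,x)\leqslant-\tfrac13\|x-y\|^2\quad\text{for all }x,y\in\mathbb R^n,$$

*$S(f)=\{(2,\dots,2)\}$, and $g=-c-\psi$ on $[0,1]^n$.*

*Proof.* Changing $\psi$ outside $B:=[0,1]^n$, we may assume that it is Lipschitz, with constant $\Lambda$. Let $e=(1,\dots,1)$. For $R>0$, put

$$K:=[0,R+1]^n,\qquad U:=Re+[-1,2]^n,\qquad w:=(R+2)e,\qquad c:=nR^2/2,$$

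$$\epsilon(x):=c+\psi(x-Re)-\langle x-Re,x\rangle .$$

Uniformly on $U$, we have $\epsilon(x)=nR^2/2+O(R)$, while $\langle w,x\rangle$ and $\|w\|^2$ equal $nR^2+O(R)$. Fix $R$ so large that, on $U$,

$$\epsilon(x)-1\geqslant\tfrac38\|w\|^2,\qquad\langle w,x\rangle-\epsilon(x)-1\geqslant\Lambda\|w\| . \tag{11}$$

Let $\theta:\mathbb R^n\to[0,1]$ be a $C^\infty$ function equal to $1$ on $Re+B$ and to $0$ outside $U$. Let $\beta$ be a convex $C^\infty$ function with $\beta(s)=s_+$ for $|s|\geqslant1$. By (11),

$$f(x,y):=\langle x+2e,y-x\rangle+\theta(x)\,\beta\big(\langle w,x-y\rangle-\epsilon(x)\big)$$

is a bifunction.

The second term vanishes unless $x\in U$ and $\langle w,x-y\rangle>0$, so it contributes to at most one of $f(x,y)$ and $f(y,x)$. When it does, it is at most

$$\big(\|w\|\|x-y\|-(\epsilon(x)-1)\big)_+\leqslant\frac{\|w\|^2\|x-y\|^2}{4(\epsilon(x)-1)}\leqslant\tfrac23\|x-y\|^2 .$$

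This proves strong monotonicity. Since $\nabla f_x(x)=x+2e$, the unique solution of (EP) is $0$, and $S(f)=M(f)=\{2e\}$.

Let $p\in B$ and $x\in K$ satisfy $f_x^*(p)<+\infty$. Then $p=x+2e-\mu w$ for some $\mu\in[0,\theta(x)]$, and

$$f_x^*(p)=\langle p,x\rangle+\mu\epsilon(x)+\sup_{s\in\mathbb R}\{\mu s-\theta(x)\beta(s)\}. \tag{12}$$

As $x+2e\notin B$, we have $\mu>0$, and so $x\in U$. Put $\lambda:=1-\mu$, so that $p=x-Re+\lambda w$. Taking $s=1$ shows that the supremum in (12) is at least $-\lambda$. Using (11), we obtain

$$f_x^*(p)\geqslant c+\psi(p-\lambda w)+\lambda\big(\langle w,x\rangle-\epsilon(x)-1\big)\geqslant c+\psi(p).$$

For $x=p+Re\in K$ we have $\mu=\theta(x)=1$, and (12) gives $f_x^*(p)=c+\psi(p)$. Since $i_K=0$ on $B$, it follows that $g(p)=-c-\psi(p)$. □

For example, $\psi(p)=\sum_i\cos(2\pi Np_i)$, with $N$ a positive integer, gives a dual problem with at least $N^n$ strict local maxima that are not global. The primal problem is equivalent to projecting the point $-2e$ onto a cube.

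## References

1. Altangerel, L., Boţ, R.I. and Wanka, G. (2006), On gap functions for equilibrium problems via Fenchel duality, *Pac. J. Optim.* 2, 667–678.
2. Benoist, J. and Hiriart-Urruty, J.-B. (1996), What is the subdifferential of the closed convex hull of a function?, *SIAM J. Math. Anal.* 27, 1661–1679.
3. Bianchi, M. and Pini, R. (2023), A note on Fenchel duality for equilibrium problems, *Minimax Theory Appl.* 8, 409–422.
4. Bigi, G., Castellani, M. and Kassay, G. (2008), A dual view of equilibrium problems, *J. Math. Anal. Appl.* 342, 17–26.
5. Bigi, G. and Passacantando, M. (2015), Twelve monotonicity conditions arising from algorithms for equilibrium problems, *Optim. Methods Softw.* 30, 323–337.
6. Blum, E. and Oettli, W. (1994), From optimization and variational inequalities to equilibrium problems, *Math. Student* 63, 123–145.
7. Eckstein, J. and Svaiter, B.F. (2008), A family of projective splitting methods for the sum of two maximal monotone operators, *Math. Program.* 111, 173–199.
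8. Gale, D. and Klee, V. (1959), Continuous convex sets, *Math. Scand.* 7, 379–391.
9. Kechris, A.S. (1995), *Classical Descriptive Set Theory*, Springer, New York.
10. Martínez-Legaz, J.E. and Sosa, W. (2006), Duality for equilibrium problems, *J. Global Optim.* 35, 311–319.
11. Mastroeni, G. (2003), Gap functions for equilibrium problems, *J. Global Optim.* 27, 411–426.
12. Rockafellar, R.T. (1970), *Convex Analysis*, Princeton University Press, Princeton, NJ.
13. Rockafellar, R.T. (1970), Monotone operators associated with saddle-functions and minimax problems, in Browder, F.E. (ed.), *Nonlinear Functional Analysis, Proc. Sympos. Pure Math. 18, Part 1*, Amer. Math. Soc., Providence, RI, 241–250.
14. Rockafellar, R.T. and Wets, R.J.-B. (1998), *Variational Analysis*, Springer, Berlin.
15. Rubin, H. and Wesler, O. (1958), A note on convexity in Euclidean $n$-space, *Proc. Amer. Math. Soc.* 9, 522–523.
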